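# An exact convex reformulation of multi-fractional programs with positive denominators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Charnes–Cooper transformation turns the minimization of one ratio over a convex set into a convex program over the conic hull of that set. We give a counterpart for the maximum of $m$ ratios of affine functions with positive denominators, over an arbitrary compact convex set. The problem reduces to one linear conic program over $m$ copies of the conic hull and $m$ copies of its dual cone, followed by the computation of a Perron eigenvector. For a polytope, the conic program is a linear program. For a set with a $\mu$-self-concordant barrier, it has a barrier with parameter $\mathcal O(m\mu)$. The construction extends to matrix ratios. In particular, minimizing the largest generalized eigenvalue of an affine pencil with positive definite denominator, subject to a bounded, strictly feasible linear matrix inequality, is equivalent to a single semidefinite program of polynomial size. We also show that $m$ copies of each cone are necessary for every reformulation based on a substitution that does not depend on the feasible set. For $m\ge2$, no convex program that accesses the set only through finitely many copies of its conic hull always attains the correct optimal value.

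**Key words:** Conic hull; Multi-fractional program; Convex reformulation; Generalized eigenvalue problem; Perron eigenvector; Interior-point method

## 1. Conic hulls and multi-fractional programming

Let $\mathcal S\subset\mathbb R^n$ be nonempty, compact, and convex. We identify $x\in\mathcal S$ with $z=(x,1)\in\mathbb R^{n+1}$ and write
$$K:=\{\tau z\mid \tau\ge0,\ z\in\mathcal S\} \tag{1}$$
for the closed *conic hull* of $\mathcal S$. Thus $\mathcal S=\{z\in K\mid t^Tz=1\}$, where $t$ is the last unit vector. The dual cone of $K$ is denoted by $K^*$.

Our subject is the *multi-fractional program*
$$\operatorname*{minimize}_{z\in\mathcal S}\ \max_{1\le i\le m}\frac{(Az)_i}{(Bz)_i}, \tag{2}$$
where $A$ and $B$ are $m\times(n+1)$ matrices and $Bz>0$ on $\mathcal S$. This form also covers ratios $f_i/g_i$ of continuous functions with $f_i\ge0$ convex and $g_i>0$ concave. One adds variables with $f_i(x)\le a_i\le\bar a$ and $\delta\le b_i\le g_i(x)$, for $\bar a$ large and $\delta>0$ small, and uses the ratios $a_i/b_i$.

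For $m=1$, problem (2) amounts to minimizing $Az$ subject to $z\in K$ and $Bz=1$. This is the transformation of Charnes and Cooper [7] and Schaible [18]; see [12, 22] for later developments. Freund, Jarre, and Schaible [11] showed that it increases the parameter of a self-concordant barrier by a factor of less than 25. They closed their paper with the remark that a reformulation of this form is unavailable for several ratios. Indeed, for $m\ge2$, problem (2) has been treated as a quasiconvex problem, by bisection, by Dinkelbach-type iterations [9], or by special interior-point methods [5, 10, 14, 16]. We know of no published exact convex reformulation of (2) for general $\mathcal S$.

We show that one exists. Its unknown is an $(n+1)\times m$ matrix $X\ne0$, and its constraints are:
$$\text{the columns of }X\text{ lie in }K,\qquad\text{the rows of }BXA-AXB\text{ lie in }K^*. \tag{3}$$
This convex system is always solvable. If $X$ is *any* solution and $u$ is the Perron eigenvector of the $m\times m$ matrix $BX$, then $Xu$, scaled to lie in $\mathcal S$, solves (2).

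For example, let $K=\mathbb R^2_+$ (after a linear change of coordinates) and
$$A=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad B=\begin{bmatrix}2&1\\1&2\end{bmatrix}.$$
Then $X=\operatorname{diag}(2,1)$ solves (3). The Perron eigenvector of $BX$ is $u=(1,\sqrt3-1)$, and both ratios equal $1-1/\sqrt3$ at $Xu$. Since this optimal value is irrational, no linear program with rational data can produce it without a further step.

We work with a more general problem, which includes matrix ratios. Let $P\subset\mathbb R^r$ be a closed, convex, pointed cone with nonempty interior $P^\circ$, and write $w\le w'$ for $w'-w\in P$. Let $A$ and $B$ be $r\times(n+1)$ matrices with
$$Bz\in P^\circ\quad\text{for all } z\in\mathcal S. \tag{4}$$
The problem is to find
$$\lambda^*:=\min_{z\in\mathcal S}\phi(z),\qquad \phi(z):=\min\{\lambda\mid Az\le\lambda Bz\}. \tag{5}$$
For $P=\mathbb R^m_+$, this is (2). If $P$ is the cone $\mathbb S^m_+$ of positive semidefinite matrices, then $\phi(z)$ is the largest generalized eigenvalue of the pair $(Az,Bz)$, and (5) is the generalized eigenvalue problem of [5]. We shall use the following standard duality result; see [8] for the polyhedral case.

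**Lemma 1.** *The minimum in (5) is attained at some $z^*\in\mathcal S$, and there is a nonzero $y^*\in P^*$ with $(A-\lambda^*B)^Ty^*\in K^*$. If $y\in P^*$ is nonzero and $(A-\lambda B)^Ty\in K^*$, then $\lambda\le\lambda^*$.*

**Proof.** By (4), $\phi$ is finite and continuous on $\mathcal S$. The convex set $(\lambda^*B-A)\mathcal S$ does not meet $P^\circ$, and a separating functional gives $y^*$. The last claim follows from $\lambda y^TBz^*\le y^TAz^*\le\lambda^*y^TBz^*$ and $y^TBz^*>0$. □

Section 2 collects facts about positive maps. Section 3 contains the main result and its consequence for interior-point methods. In Section 4, we remove the eigenvector computation by adding second-order or semidefinite constraints. In Section 5, we prove that the number of cones in (3) is best possible, in a sense made precise there. Section 6 discusses applications and limitations.

Throughout, (4) is assumed. We fix $e\in P^\circ$ and constants $\delta>0$ and $\kappa\ge1$ with
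$$\delta e\le Bz\le\kappa Bz'\quad\text{for all } z,z'\in\mathcal S. \tag{6}$$
They exist because $\mathcal S$ is compact.

## 2. Positive maps

We pair $(n+1)\times r$ matrices $X$ with $r\times(n+1)$ matrices $R$ by $\operatorname{tr}(RX)$.

**Definition 2.** *A closed convex cone $\mathcal T$ of $(n+1)\times r$ matrices is called admissible if every $X\in\mathcal T$ maps $P$ into $K$, and if $zy^T\in\mathcal T$ for all $z\in K$ and $y\in P^*$.*

The dual cone $\mathcal T^*$ then has the corresponding properties. Every $R\in\mathcal T^*$ maps $K$ into $P$, because $y^TRz=\operatorname{tr}(Rzy^T)\ge0$. Moreover, $ws^T\in\mathcal T^*$ for $w\in P$ and $s\in K^*$, because $\operatorname{tr}(ws^TX)=s^TXw\ge0$.

Two cases matter most. If $P=\mathbb R^m_+$, we take for $\mathcal T$ the matrices with columns in $K$. Then $\mathcal T^*$ consists of the matrices with rows in $K^*$.

In the *semidefinite case*, $P=\mathbb S^m_+$ and
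$$K=\Big\{z\ \Big|\ \mathcal C(z):=\sum_l z_lC_l\succeq0\Big\}, \tag{7}$$
where the $C_l$ are symmetric $k\times k$ matrices and $\mathcal C(z)\succ0$ for some $z$. We describe $X$ by symmetric $m\times m$ matrices $X^{(l)}$ with $(XW)_l=\operatorname{tr}(X^{(l)}W)$, and set
$$\widehat X:=\sum_l C_l\otimes X^{(l)},\qquad \mathcal T:=\{X\mid\widehat X\succeq0\}. \tag{8}$$
This cone is admissible. Indeed, $\mathcal C(X(ww^T))=(I\otimes w)^T\widehat X(I\otimes w)$ for $w\in\mathbb R^m$, and the rank-one map defined by $z\in K$ and $Y\succeq0$ has $\widehat X=\mathcal C(z)\otimes Y$. The inequality in (8) is strictly feasible, so conic duality shows that $\mathcal T^*$ is a linear image of $\mathbb S^{km}_+$.

The next lemma is a form of the Perron–Frobenius theorem with a minorization of Doeblin type.

**Lemma 3.** *Let $X\ne0$ map $P$ into $K$, and let $\rho$ be the spectral radius of $M:=BX$. Then $\rho$ is a positive simple eigenvalue of $M$, and there are unique $\bar z\in\mathcal S$ and $v\in P^*$ such that, with $u:=B\bar z$,*
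$$Xu=\rho\bar z,\qquad Mu=\rho u,\qquad v^TM=\rho v^T,\qquad v^Tu=1. \tag{9}$$
*The matrix $M':=M/\rho-\kappa^{-2}uv^T$ maps $P$ into $P$, and $(M')^j\to0$ as $j\to\infty$.*

**Proof.** By (4), $M$ maps $P$ into $P^\circ\cup\{0\}$. If $Xe=0$, then $\pm Xw\in K$ for every $w$, and so $X=0$. Hence $Me\in P^\circ$. Thus $Me$ dominates a positive multiple of $e$, which implies $\rho>0$.

By the Perron–Frobenius theorem for cones [4, Chapter 1], $M$ and $M^T$ have eigenvectors $u\in P$ and $v\in P^*$ for $\rho$. Scale $u$ so that $\bar z:=Xu/\rho$ lies in $\mathcal S$. Then $u=B\bar z\in P^\circ$, and we can scale $v$ so that $v^Tu=1$.

For $w\in P$, write $Xw=\tau z$ with $\tau\ge0$ and $z\in\mathcal S$. By (6),
$$\kappa^{-1}\tau u\le Mw\le\kappa\tau u.$$
Applying $v^T$ to the right inequality gives $\rho v^Tw\le\kappa\tau$. The left inequality now gives $M'w\in P$.

Since $M'u=(1-\kappa^{-2})u$ and $u\in P^\circ$, the powers of $M'$ tend to zero. On the invariant subspace $\{w\mid v^Tw=0\}$ we have $M/\rho=M'$. Therefore $\rho$ is simple, and uniqueness follows. □

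## 3. Main result

Define the linear operator
$$\mathcal L(X):=BXA-AXB.$$
It is an operator determinant of the kind used in multiparameter spectral theory [2]. For an admissible cone $\mathcal T$, our reformulation of (5) is
$$\operatorname*{minimize}_{X,\,\varepsilon}\ \varepsilon\qquad\text{subject to}\quad X\in\mathcal T,\quad t^TXe=1,\quad \mathcal L(X)+\varepsilon\,et^T\in\mathcal T^*. \tag{10}$$
For $P=\mathbb R^m_+$ and $\varepsilon=0$, the constraints are (3) with a normalization.

The idea is to look for a map that never increases the objective, in place of a point that minimizes it. Suppose that $\mathcal L(X)$ maps $K$ into $P$. For $z\in K$, the inequality $Az\le\lambda Bz$ implies
$$A(XBz)\le BXAz\le\lambda B(XBz).$$
Hence the linear map $XB$ preserves all sublevel sets of $\phi$ at once. Its normalized iterates converge to $\bar z$ from every starting point, including $z^*$, so $\bar z$ is optimal. The theorem makes this quantitative and also recovers a dual solution.

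**Theorem 4.** *Let $\mathcal S$ be nonempty, compact, and convex, assume (4), and let $\mathcal T$ be admissible.*

a) *The convex program (10) has optimal value $0$, and this value is attained.*

b) *Let $(X,\varepsilon)$ be feasible for (10), let $\bar z$ and $v$ be given by (9), and set $\lambda:=v^TA\bar z$ and $\eta:=\varepsilon/\delta^2$. Then*
$$\phi(\bar z)\le\lambda+\kappa^2\eta,\qquad \big(A-(\lambda-(\kappa^2+1)\eta)B\big)^Tv\in K^*. \tag{11}$$
*Consequently,*
$$0\le\phi(\bar z)-\lambda^*\le\frac{2\kappa^2+1}{\delta^2}\,\varepsilon. \tag{12}$$

c) *For every optimal solution of (10), the point $\bar z$ solves (5), the vector $v$ is a dual solution in the sense of Lemma 1, and $\lambda^*=v^TA\bar z$.*

**Proof.** The trace is cyclic, so $\operatorname{tr}(\mathcal L(X)X)=0$. Pairing the last constraint of (10) with $X$ therefore gives $\varepsilon\ge0$.

For $X=z^*y^{*T}\in\mathcal T$, we have
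$$\mathcal L(X)=(Bz^*)\,y^{*T}(A-\lambda^*B)+(\lambda^*Bz^*-Az^*)\,y^{*T}B. \tag{13}$$
Both terms have the form $ws^T$ with $w\in P$ and $s\in K^*$. Thus $\mathcal L(X)\in\mathcal T^*$. Since $t^TXe=y^{*T}e>0$, we can normalize $X$, and a) follows.

Now let $(X,\varepsilon)$ be feasible. Then $Xe\in\mathcal S$, and (6) gives $MBz\ge\delta BXe\ge\delta^2e$ for $z\in\mathcal S$. The last constraint of (10) thus implies $AXBz\le MAz+\eta MBz$ on $K$. Set $C:=A-\lambda B$. Subtracting $\lambda MBz$ from both sides, we obtain
$$CXBz\le MCz+\eta MBz\quad\text{for all } z\in K. \tag{14}$$
This inequality is homogeneous in $X$, and scaling $X$ changes neither $\bar z$ nor $v$. We may therefore assume that $\rho=1$. Recall that
$$M'u=(1-\kappa^{-2})u,\qquad v^TM'=(1-\kappa^{-2})v^T.$$

First, we put $z=\bar z$ in (14). The vector $w:=C\bar z$ satisfies $w\le Mw+\eta u$. By the definition of $\lambda$, we have $v^Tw=0$, and hence $Mw=M'w$. Since $M'$ preserves the order, iteration yields
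$$w\le(M')^jw+\eta\sum_{i=0}^{j-1}(1-\kappa^{-2})^iu.$$
Letting $j\to\infty$, we get $C\bar z\le\kappa^2\eta B\bar z$. This is the first part of (11).

Next, we apply $v^T$ to (14). With the row vector $\ell:=v^TCX$, the result is
$$\ell Bz\le v^TCz+\eta\,v^TBz\quad\text{for all } z\in K. \tag{15}$$
Here $\ell u=v^TC\bar z=0$, so that $\ell M=\ell M'$. For $w\in P$, the choice $z=Xw$ in (15) gives
$$\ell w\ge\ell M'w-\eta\,v^Tw.$$
We apply this inequality to $w,M'w,(M')^2w,\dots$ and add the results. In the limit,
$$\ell w\ge-\kappa^2\eta\,v^Tw\quad\text{for all } w\in P.$$
Taking $w=Bz$ and using (15) once more, we find $v^TCz\ge-(\kappa^2+1)\eta\,v^TBz$ on $K$. This is the second part of (11).

Lemma 1 now gives $\lambda^*\ge\lambda-(\kappa^2+1)\eta$, and (12) follows. Part c) is the case $\varepsilon=0$. □

Thus (10) is a linear program if $\mathcal S$ is a polytope and $P=\mathbb R^m_+$, and a semidefinite program in the semidefinite case. Its size is polynomial in the size of the given description.

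For general $\mathcal S$, the barrier of [11] allows us to solve (10) by a standard interior-point method.

**Corollary 5.** *Consider problem (2), and suppose that $|(Az)_i|\le a$ and $\delta\le(Bz)_i\le b$ on $\mathcal S$, where $a>0$. Let $\mathcal S$ have a $\mu$-self-concordant barrier. Let $\hat z$ be an interior point of $\mathcal S$, and let $\sigma\in(0,1]$ satisfy $\hat z-\sigma(z-\hat z)\in\mathcal S$ for all $z\in\mathcal S$. Then, for $0<\varepsilon_0\le a/\delta$, a point $\bar z\in\mathcal S$ with $\phi(\bar z)\le\lambda^*+\varepsilon_0$ is obtained by*
$$\mathcal O\Big(\sqrt{m\mu}\,\log\frac{2m\mu ab}{\sigma\delta^2\varepsilon_0}\Big)$$
*Newton steps for (10) and one Perron eigenvector computation of order $m$. Each step uses derivatives of the barrier of [11] for $K$ at $m$ points, and of its conjugate at $m$ points.*

**Proof.** By [11, Theorem 4], $K$ has a logarithmically homogeneous self-concordant barrier with parameter $\nu\le25\mu$. Its conjugate is such a barrier for $K^*$, with the same parameter [15, Section 2.4].

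Take $e=(1,\dots,1)^T$ and add the constraint $\varepsilon\le6ab$ to (10). The feasible set is then bounded and has a barrier with parameter $\vartheta=2m\nu+1$. If $X\in\mathcal T$ and $t^TXe=1$, then the entries of $\mathcal L(X)z$ have modulus at most $2ab$ for $z\in\mathcal S$. Hence $(X,\varepsilon)$ is feasible whenever $2ab\le\varepsilon\le6ab$.

We start at the strictly feasible point $\omega_0:=(\hat ze^T/m,\,4ab)$. Let $\gamma:=\sigma/(2m)$. We claim that $\omega_0-\gamma(\omega-\omega_0)$ is feasible for every feasible $\omega$. Its last component lies in $[2ab,6ab]$. The columns of its matrix component have the form
$$\frac{1+\gamma}{m}\hat z-\gamma\tau z,\qquad z\in\mathcal S,\quad 0\le\tau\le1.$$
They lie in $K$, because $(1+\sigma)\hat z-\sigma z\in K$ and $\gamma(1+\sigma)/\sigma\le1/m$. This proves the claim.

From a starting point with this symmetry property, the barrier method reaches relative accuracy $\varepsilon_1$ in $\mathcal O(\sqrt\vartheta\log(\vartheta/(\gamma\varepsilon_1)))$ Newton steps [17, Theorem 2.4.1]. The objective has range $6ab$, and we may take $\kappa=b/\delta$. By (12), $\varepsilon_1=\varepsilon_0\delta^4/(18ab^3)$ suffices. □

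For fixed $m$, this is the rate obtained in [11] for one ratio.

## 4. Reformulations with identical optimal value

We now construct convex systems from which $\lambda^*$ and an optimal point are read off linearly. Minimizing the linear expression for $\lambda^*$ over such a system gives a convex program that is equivalent to the original one in the sense of [11]. The device is to introduce variables for the products of the unknowns with $\lambda$ and $\lambda^2$, and to force the resulting "variance" of $\lambda$ to vanish.

We begin with (2), for arbitrary $\mathcal S$. After adding a multiple of $B$ to $A$, we may assume that $\lambda^*\ge0$. Let $\bar\lambda\ge\lambda^*$, for instance the objective value at any point of $\mathcal S$, and let $e=(1,\dots,1)^T$. The unknowns are $X$, two $m\times m$ matrices $M_1$ and $M_2$, and vectors $z$ and $w$. With $M_0:=BX$ and entrywise inequalities, the constraints are
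$$\begin{gathered}
X\in\mathcal T,\qquad M_0A-M_1B\in\mathcal T^*,\qquad M_1A-M_2B\in\mathcal T^*,\qquad \operatorname{tr}M_0=1,\\
M_1\ge AX,\qquad M_1\ge0,\qquad 0\le M_2\le\bar\lambda M_1,\qquad (M_1)_{ij}^2\le(M_0)_{ij}(M_2)_{ij},
\end{gathered} \tag{16}$$
and
$$z\in K,\qquad e^TBz=1,\qquad Az\le w,\qquad e^Tw=\operatorname{tr}M_1,\qquad \sum_i\frac{w_i^2}{(Bz)_i}\le\operatorname{tr}M_2. \tag{17}$$
The nonlinear constraints, other than membership in $K$ and $K^*$, are second-order cone constraints.

**Theorem 6.** *For problem (2) with $0\le\lambda^*\le\bar\lambda$, the convex system (16)–(17) is solvable, and every solution has $\operatorname{tr}M_1=\lambda^*$. The vectors $z$ that occur in solutions are exactly the optimal points of (2), scaled so that $e^TBz=1$.*

**Proof.** Let $X$ be the multiple of $z^*y^{*T}$ with $\operatorname{tr}M_0=1$, and set $M_j=(\lambda^*)^jM_0$. Together with any scaled optimal point $z$ and $w=\lambda^*Bz$, this is a solution.

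Conversely, consider any solution. Since
$$\mathcal L(X)=(M_0A-M_1B)+(M_1-AX)B\in\mathcal T^*,$$
Theorem 4 applies to a positive multiple of $X$. In the notation of (9), we have $A\bar z\le\lambda^*u$ and $v^TA\bar z=\lambda^*$. Hence (16) implies
$$\rho A\bar z\le M_1u\le M_0A\bar z\le\lambda^*\rho u,\qquad M_2u\le M_1A\bar z\le\lambda^*M_1u.$$
It follows that $v^TM_1u=\lambda^*\rho$. The matrix
$$D:=M_2-2\lambda^*M_1+(\lambda^*)^2M_0$$
therefore satisfies $v^TDu\le0$. On the other hand, $D\ge0$ by the quadratic constraints in (16), and $u>0$. So $D_{ii}=0$ whenever $v_i>0$.

If the $i$th column of $X$ is nonzero, then the $i$th column of $M_0$ is positive, and $v_i>0$ by (9). The nonnegative quadratic $(M_2-2\tau M_1+\tau^2M_0)_{ii}$ then vanishes at $\tau=\lambda^*$. This gives $(M_j)_{ii}=(\lambda^*)^j(M_0)_{ii}$ for $j=1,2$. If the column is zero, then (16) forces all three diagonal entries to be zero. Summing over $i$, we obtain $\operatorname{tr}M_j=(\lambda^*)^j$.

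Finally, (17) yields
$$\sum_i\frac{(w_i-\lambda^*(Bz)_i)^2}{(Bz)_i}\le0.$$
Thus $Az\le w=\lambda^*Bz$, and $z$ is optimal. □

We turn to the semidefinite case. Both $K$ and $P$ are then defined by strictly feasible linear matrix inequalities. Given two such cones $K_i=\{z\mid\mathcal C_i(z)\succeq0\}$, with matrices of order $k_i$, call a linear map $R$ *certified from $K_1$ to $K_2$* if
$$\mathcal C_2(Rz)=\sum_jV_j^T\mathcal C_1(z)V_j\quad\text{for all } z,$$
for some matrices $V_j$. This is the containment certificate of Helton, Klep, and McCullough [13]. It implies $RK_1\subset K_2$. It is also a semidefinite constraint of order $k_1k_2$, since the right-hand side is linear in $\sum_j\operatorname{vec}(V_j)\operatorname{vec}(V_j)^T$.

Every map $z_2s^T$ with $z_2\in K_2$ and $s\in K_1^*$ is certified. Indeed, $s^Tz=\operatorname{tr}(Y\mathcal C_1(z))$ for some $Y\succeq0$, and it suffices to write $Y$ and $\mathcal C_2(z_2)$ as sums of positive semidefinite matrices of rank one.

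Consider the following system in three matrices $X_0,X_1,X_2$:
$$\begin{bmatrix}\widehat X_0&\widehat X_1\\ \widehat X_1&\widehat X_2\end{bmatrix}\succeq0,\qquad t^TX_0e=1, \tag{18}$$
$$\begin{aligned}
R_1&:=BX_1-AX_0&&\text{is certified from }P\text{ to }P,\\
R_2&:=X_0A-X_1B&&\text{is certified from }K\text{ to }K,\\
R_3&:=BX_1A+AX_1B-BX_2B-AX_0A&&\text{is certified from }K\text{ to }P.
\end{aligned} \tag{19}$$
It consists of linear equations and four semidefinite blocks, of orders $2km$, $m^2$, $k^2$, and $km$. The constraints are linearized products of primal and dual inequalities, as in the reformulation-linearization technique [19] and its Kronecker product version [1]. The next theorem shows that this one round of products is exact.

**Theorem 7.** *In the semidefinite case, with $\mathcal S$ compact and under (4), the system (18)–(19) is solvable. For every solution, $X_0e$ solves the generalized eigenvalue problem (5), and $t^TX_1e=\lambda^*$.*

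**Proof.** Set
$$C:=A-\lambda^*B,\qquad w:=-Cz^*\in P,\qquad s:=C^Ty^*\in K^*.$$
Scale $y^*$ so that $y^{*T}e=1$. Then $X_j=(\lambda^*)^jz^*y^{*T}$ satisfies (18). It also satisfies (19), since $R_1=wy^{*T}$, $R_2=z^*s^T$, and $R_3=ws^T$.

For an arbitrary solution, put $Y:=X_1-\lambda^*X_0$ and $Z:=X_2-2\lambda^*X_1+(\lambda^*)^2X_0$. By (18),
$$X_0\in\mathcal T,\qquad Z-2hY+h^2X_0\in\mathcal T\quad\text{for all } h\in\mathbb R. \tag{20}$$
The maps in (19) become
$$R_1=BY-CX_0,\qquad R_2=X_0C-YB,\qquad R_3=BYC+CYB-BZB-CX_0C.$$
With $\xi:=Bz^*\in P^\circ$ and $\zeta:=B^Ty^*$, they yield
$$\begin{aligned}
0&\le y^{*T}R_1w=\zeta^TYw-s^TX_0w,\\
0&\le s^TR_2z^*=-s^TX_0w-s^TY\xi,\\
0&\le y^{*T}R_3z^*=-\zeta^TYw+s^TY\xi-\zeta^TZ\xi+s^TX_0w.
\end{aligned}$$
Adding these inequalities gives $\zeta^TZ\xi\le-s^TX_0w\le0$.

Now $Z\xi\in K$, and $\zeta$ is positive on $K\setminus\{0\}$. Hence $Z\xi=0$. Since $\xi\in P^\circ$ and $ZP\subset K$, it follows that $Z=0$. Dividing by $|h|$ in (20) and letting $h\to0$ from both sides, we see that $\pm Y$ both map $P$ into $K$. Thus $Y=0$.

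Therefore $t^TX_1e=\lambda^*$. Moreover, $-CX_0e=R_1e\in P$, so $X_0e\in\mathcal S$ is optimal. □

## 5. The number of copies is best possible

As in [11], we use a standard form in which the numerators and denominators are coordinates. Let $E:=\mathbb R^m\times\mathbb R^m$, with points $z=(f,g)$, and let $Az=f$ and $Bz=g$. An *instance* is the cone $K$ generated by a nonempty compact convex subset of $\{(f,g)\mid g>0,\ \sum_ig_i=1\}$. Its optimal value is denoted by $\lambda^*(K)$.

For $\theta=(\lambda,g,y)$ with $g,y>0$, define
$$z(\theta):=(\lambda g,g),\qquad s(\theta):=(y,-\lambda y).$$
Then
$$s(\theta')^Tz(\theta)=(\lambda-\lambda')\,y'^Tg. \tag{21}$$
We say that $\theta$ *solves* $K$ if $z(\theta)\in K$ and $s(\theta)\in K^*$. In this case $z(\theta)$ and $y$ are primal and dual optimal, and $\lambda=\lambda^*(K)$.

**Definition 8.** *A reformulation of type $(p,q)$ is a convex set $Q\subset E^p\times E^q$ such that the sets $Q_K:=Q\cap(K^p\times(K^*)^q)$ have the following properties.*

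(i) *If $Q_K\cap Q_{K'}\ne\emptyset$, then $\lambda^*(K)=\lambda^*(K')$.*

(ii) *For every $\theta$, there is a point $\omega(\theta)\in Q$ that belongs to $Q_K$ for all instances $K$ solved by $\theta$.*

Condition (i) says that a solution determines the optimal value, in any manner whatever. Condition (ii) says that the new variables arise from an optimal primal-dual pair by a substitution that does not depend on $K$. The substitution need not be continuous. Auxiliary variables are allowed, since they can be projected out.

The normalized system (3) is a reformulation of type $(m,m)$. Here $Q$ consists of the columns of $X$ and the rows of $\mathcal L(X)$. Property (i) follows from Theorem 4, and (ii) follows from (13) with $X$ a multiple of $z(\theta)y^T$.

**Theorem 9.**

a) *Every reformulation of type $(p,q)$ has $p\ge m$ and $q\ge m$.*

b) *Let $m\ge2$, and let $p$ be arbitrary. There is no convex set $Q\subset E^p\times\mathbb R$ such that, for every instance $K$, the program*
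$$\text{minimize }\lambda\qquad\text{subject to}\quad(z_1,\dots,z_p,\lambda)\in Q,\quad z_1,\dots,z_p\in K$$
*attains its minimum and has optimal value $\lambda^*(K)$.*

Part b) proves a strong form of the closing remark of [11], and explains why the dual cone appears in (3). Both parts rest on rank arguments, in the spirit of Yannakakis [23]. We need two lemmas.

**Lemma 10.** *Let $h$ be any map from $\mathbb R$ to a separable metric space. For all but countably many $\lambda_0$, every neighborhood of $h(\lambda_0)$ contains a value $h(\lambda)$ with $\lambda>\lambda_0$ and a value $h(\lambda)$ with $\lambda<\lambda_0$.*

**Proof.** An exceptional $\lambda_0$ is the largest or smallest element of $h^{-1}(U)$ for some $U$ in a countable base. □

A subset of $\mathbb R^{2m}$ is *Zariski dense* if no nonzero polynomial vanishes identically on it. If such a set is split into finitely many parts, one of the parts is Zariski dense.

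**Lemma 11.** *Let $\mathcal D\subset\mathbb R^{2m}$ be Zariski dense, and let $a,\alpha:\mathcal D\to\mathbb R^p$ and $b,\beta:\mathcal D\to\mathbb R^q$. Suppose that*
$$\big(a(d_0)^T\alpha(d)\big)\,y_0^Tg=\big(b(d_0)^T\beta(d)\big)\,g_0^Ty\ne0 \tag{22}$$
*for all $d_0=(g_0,y_0)$ and $d=(g,y)$ in $\mathcal D$. Then $p\ge m$ and $q\ge m$.*

**Proof.** We first replace the four maps by polynomials. Regard the equations (22), for all $d_0\in\mathcal D$, as a homogeneous linear system for the vector $(\alpha,\beta)$. Its coefficients are linear in $d$. Its maximal rank over $d\in\mathbb R^{2m}$ is attained at some $d^1\in\mathcal D$, by Zariski density.

Choose a minor of that order which is nonzero at $d^1$. Fix the free variables at their values in $(\alpha,\beta)(d^1)$, solve for the others by Cramer's rule, and multiply by the minor. The resulting polynomial vector solves the whole system wherever the minor is nonzero, and hence everywhere. At $d^1$, it is a nonzero multiple of $(\alpha,\beta)(d^1)$.

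With this polynomial vector in place of $(\alpha,\beta)$, apply the same procedure to $(a,b)$, using the equations for all $d\in\mathbb R^{2m}$. We obtain polynomial maps that satisfy the equation in (22) identically, and for which
$$H(d_0,d):=a(d_0)^T\alpha(d)$$
is not the zero polynomial.

By the equation, $H$ vanishes if $g_0^Ty=0$ and $y_0^Tg\ne0$. By continuity, it vanishes whenever $g_0^Ty=0$.

Let $G$ be an invertible $m\times m$ matrix with rows $g_0^i$. Let $L$ be lower triangular, and let $y^j$ be the columns of $G^{-1}L$. Complete these vectors arbitrarily to points $d_0^i=(g_0^i,y_0^i)$ and $d^j=(g^j,y^j)$. Since $(g_0^i)^Ty^j=L_{ij}$, the $m\times m$ matrix $[H(d_0^i,d^j)]$ is lower triangular.

Its $i$th diagonal entry is a rational function of the choices made, and this function is not identically zero. To see this, take a pair with $H(d_0,d)\ne0$, so that $g_0^Ty\ne0$. Let $G$ have $i$th row $g_0$, let its other rows be a basis of $y^\perp$, and let $L=(g_0^Ty)I$. Then $g_0^i=g_0$ and $y^i=y$.

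Hence some choice makes all diagonal entries nonzero. The matrix then has rank $m$. By the definition of $H$, its rank is at most $p$. The bound for $q$ follows by symmetry. □

**Proof of Theorem 9.** a) We first note that $Q$ contains no point $(z_1,\dots,z_p,s_1,\dots,s_q)$ with all of the following properties:

- some $z_j$ is nonzero;
- every nonzero $z_j=(f_j,g_j)$ has $g_j>0$;
- $s_i^Tz_j>0$ whenever $s_i\ne0$ and $z_j\ne0$.

Call such a point *strict*. Given a strict point, let $K$ be generated by the $z_j$, and let $K'$ be generated by the $z_j$ and the vectors $z_j-\gamma(g_j,0)$. For small $\gamma>0$, the point lies in $Q_K\cap Q_{K'}$. But $\lambda^*(K')\le\lambda^*(K)-\gamma$, contradicting (i).

Next, we determine the form of $\omega(\theta)$. The ray through $z(\theta)$ is an instance solved by $\theta$. So is the cone generated by $z(\theta)$ and any $z$ with positive $g$-part and $s(\theta)^Tz\ge0$. By (ii) and Farkas' lemma, the components of $\omega(\theta)$ are
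$$z_j=\alpha_jz(\theta),\qquad s_i=\beta_is(\theta)+(0,\zeta_i),\qquad\text{with}\quad\alpha_j,\beta_i\ge0,\quad\zeta_i\ge0.$$
The *pattern* of $\theta$ consists of the three sets
$$J:=\{j\mid\alpha_j>0\},\qquad I:=\{i\mid\beta_i>0,\ \zeta_i=0\},\qquad I':=\{i\mid\zeta_i\ne0\}.$$
The set $J$ is nonempty, for otherwise $\omega(\theta)$ would also belong to $Q_K$ for the ray $K$ through $z(\lambda+1,g,y)$. The set $I$ is nonempty, for otherwise $\omega(\theta)$ would be strict.

For each positive rational $d=(g,y)$, apply Lemma 10 to the map that sends $\lambda$ to the pattern and the coefficients $(\alpha,\beta)$ of $(\lambda,d)$. The finite set of patterns carries the discrete metric. Choose $\lambda_0$ that is exceptional for none of these countably many maps. There is a Zariski dense set $\mathcal D$ of points $d$ for which $(\lambda_0,d)$ has the same pattern $(J,I,I')$. Write $\alpha(d)$ and $\beta(d)$ for the coefficients of $(\lambda_0,d)$, restricted to $J$ and $I$.

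Fix $d_0\in\mathcal D$. For $d\in\mathcal D$, define the $I\times J$ matrix
$$\Delta_{ij}(d):=\beta_i(d_0)\alpha_j(d)\,y_0^Tg-\beta_i(d)\alpha_j(d_0)\,g_0^Ty.$$
We claim that no finite linear combination $\sum_dw_d\Delta(d)$ has all entries positive.

Suppose that one does, with all $w_d\ne0$. By the choice of $\lambda_0$, there are numbers $\lambda_d$ such that $\lambda_d-\lambda_0$ has the sign of $w_d$, the triple $(\lambda_d,d)$ has pattern $(J,I,I')$, and its coefficients are as close as we like to $\alpha(d)$ and $\beta(d)$. We take them so close that the combination stays positive when they replace $\alpha(d)$ and $\beta(d)$. For $h>0$, a positive multiple of
$$\omega(\lambda_0,d_0)+h\sum_d\frac{w_d}{\lambda_d-\lambda_0}\,\omega(\lambda_d,d) \tag{23}$$
belongs to $Q$, by convexity.

We compute the products $s_i^Tz_j$ at the point (23), for $j\in J$. For $i\in I$, formula (21) shows that $s_i^Tz_j$ equals $h$ times the corresponding entry of the positive combination, plus $\mathcal O(h^2)$. For $i\in I'$, the product has a positive limit as $h\to0$. All components with $j\notin J$ or $i\notin I\cup I'$ are zero. Hence (23) is strict for small $h$. This contradiction proves the claim.

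By separation, there is a nonzero matrix $c\ge0$ with $\sum_{i,j}c_{ij}\Delta_{ij}(d)=0$ for all $d\in\mathcal D$. Put
$$a_j(d_0):=\sum_ic_{ij}\beta_i(d_0),\qquad b_i(d_0):=\sum_jc_{ij}\alpha_j(d_0).$$
These vectors are nonnegative and nonzero, while $\alpha(d)$ and $\beta(d)$ are positive. Since $d_0\in\mathcal D$ was arbitrary, (22) holds. Lemma 11 gives $p\ge|J|\ge m$ and $q\ge|I|\ge m$.

b) Suppose that $Q$ exists. For $\tau\in\mathbb N$, let $g_\tau:=(\tau,1,\dots,1)$. If $K$ is the ray through $z=(\lambda g_\tau,g_\tau)$, then a minimizer has the form
$$\omega(\lambda,\tau)=(\alpha_1z,\dots,\alpha_pz,\lambda),\qquad\alpha_j=\alpha_j(\lambda,\tau)\ge0.$$
The support $J$ of $\alpha$ is nonempty, since otherwise this point would be feasible for every instance.

Choose $\lambda_0$ by Lemma 10, applied for each $\tau$ to $\lambda\mapsto(J,\alpha)$. Then choose $p+1$ values of $\tau$ for which $\alpha(\lambda_0,\tau)$ has the same support $J$. From now on, $\tau$ ranges over these values.

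For $y_\sigma:=(\sigma,1,\dots,1)$ and $\sigma=1,\dots,p+1$, the matrix with entries
$$\frac1{y_\sigma^Tg_\tau}=\frac1{\sigma\tau+m-1}$$
is a Cauchy matrix up to a scaling of its rows, because $m\ge2$. It is therefore nonsingular. So there is a vector $y=y_\sigma$ for which $(1/y^Tg_\tau)_\tau$ lies outside the span of the $p$ vectors $(\alpha_j(\lambda_0,\tau))_\tau$. Consequently, there is a vector $w$ with
$$\sum_\tau w_\tau<0,\qquad\sum_\tau w_\tau\,\alpha_j(\lambda_0,\tau)\,y^Tg_\tau=0\quad(j\in J).$$
Adding a small positive vector to $w$, we make the latter sums positive and all $w_\tau$ nonzero, while keeping $\sum_\tau w_\tau<0$.

Choose $\lambda_\tau$ so that $\lambda_\tau-\lambda_0$ has the sign of $w_\tau$, the support of $\alpha(\lambda_\tau,\tau)$ is $J$, and the sums remain positive with $\alpha_j(\lambda_\tau,\tau)$ in place of $\alpha_j(\lambda_0,\tau)$. Form the convex combination of the points $\omega(\lambda_\tau,\tau)$ with weights proportional to $w_\tau/(\lambda_\tau-\lambda_0)$. It is a point $(z_1,\dots,z_p,\lambda)\in Q$ with
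$$\lambda<\lambda_0,\qquad(y,-\lambda_0y)^Tz_j\ge0\quad\text{for all } j.$$
This point is feasible for the instance $K$ generated by the $z_j$. But Lemma 1 gives $\lambda^*(K)\ge\lambda_0>\lambda$, a contradiction. □

## 6. Discussion

The operator $\mathcal L$ is skew-symmetric:
$$\operatorname{tr}(\mathcal L(X)X')=-\operatorname{tr}(\mathcal L(X')X).$$
Problem (10) thus asks for an optimal strategy in a symmetric bilinear zero-sum game on $\{X\in\mathcal T\mid t^TXe=1\}$. For $m=1$, system (3) is the optimality condition of the Charnes–Cooper program.

A classical special case is von Neumann's model of an expanding economy [21]. It has nonnegative input and output matrices $A$ and $B$, and his original hypothesis is that $A+B$ has positive entries. One maximizes $\gamma$ subject to $Bx\ge\gamma Ax$ for some nonzero $x\ge0$. This is problem (2) for the pair $(A,A+B)$, and replacing $B$ by $A+B$ does not change $\mathcal L$. By Theorem 4, every nonzero solution of the linear inequalities
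$$X\ge0,\qquad BXA\ge AXB$$
yields optimal intensities $Xu$, where $u$ is the Perron eigenvector of $(A+B)X$. Thompson and Weil [20] observed that solutions of the model are generalized eigenvectors of suitable submatrices. Here one system of linear inequalities replaces the search for the submatrix. Multiplying the second inequality by $X$ shows that $BX$ and $AX$ have a nonnegative commutator; the rigidity of such commutators is studied in [6].

Similarly, Attia and Oliu-Barton [3] express the value of a finite discounted zero-sum stochastic game as the value of a ratio game with positive denominators, indexed by pure stationary strategies. That value is therefore obtained from one linear program and one Perron eigenvalue problem. Both have polynomial size when the number of states is fixed.

The results have several limitations. Assumption (4) is used throughout, so denominators that vanish on $\mathcal S$ are not covered. For arbitrary cones $K$ and $P$, we have no efficient description of an admissible cone $\mathcal T$. The systems of Section 4 have no strictly feasible points, so (10), with its linear error bound, is the natural choice for computation. It has about $m$ times as many variables as (2), and we make no claim that solving it is faster in practice than bisection.

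Finally, Theorem 9 bounds the number of copies of $K$ and $K^*$, not the barrier parameter of the resulting feasible set. We do not know whether some exact reformulation admits a barrier with parameter $\mathcal O(\mu+m)$, or whether condition (ii) can be replaced in Theorem 9 a) by mere solvability for every instance.
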